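# Sharp Limits of Innovation-Based Replay Attack Detection in Watermarked Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear plant with bounded noise is controlled through an observer. A bounded watermark is added to its input so that the windowed innovation energy exposes replayed measurements. Chen et al. bounded this energy from below by an incremental gain, which is positive only if the watermark feedthrough $DG$ has full column rank. We keep their model, detector and stability assumptions, drop the gain hypothesis, and find the best level that a watermark can guarantee against all replays on a fixed horizon. It equals $\frac12(2\|DG\|-\bar\nu)_+^2$, where $\bar\nu$ bounds the sensor noise. For higher thresholds, the worst-case detection delay is unbounded in the recording length $T$. If the observer is incrementally stable, we construct watermarks with delay $O(\ln T)$ for thresholds between the noise level and a second critical level. If the closed loop also forgets its initial state, the longest undetected stretch of a replay has optimal growth $\ln T/\mathcal C$ at all but countably many such thresholds, where $\mathcal C$ is a zero-error capacity. For smooth systems of relative degree $\rho\ge1$ whose observer has a linear incremental gain, the optimal delay has order $\vartheta^{1/(2\rho)}\ln T$ at small thresholds $\vartheta$ above the noise level.

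**Index Terms.** Cyber-physical systems, nonlinear systems, replay attack detection, zero-error capacity.

## I. Introduction

In a replay attack, an adversary records the measurements of a networked plant and later sends them to the controller in place of the current ones. The data are genuine, so an innovation-based detector may accept them. Mo and Sinopoli [2] proposed adding a watermark to the control input, which makes old measurements inconsistent with the present excitation.

Most subsequent work is stochastic. For linear systems it covers the tradeoff with control cost [3], general sensor attacks [4], time-varying dynamics [5] and sequential tests [6]. Learned nonlinear models are treated by first-order approximation in [7]. For linear systems with bounded noise, set-based methods give detectability conditions and input sequences that guarantee detection [8], [9]. Sinusoids of varying frequency serve as watermarks in [10].

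The closest work is that of Chen, Cecilia, Wang, Astolfi and Liu [1]. For nonlinear plants with bounded noise, their main theorem bounds the detector output under replay from below, using an incremental $\mathcal L_2^-$ gain. That gain vanishes for every strictly proper plant. Their bound also contains a negative initial-state term, and it does not show that any one watermark detects all replays.

We determine what can be guaranteed with the same detector. The contributions are as follows.

- Under the standing assumptions of [1], and with no gain hypothesis, we prove a new lower bound for every watermark. An explicit chirp approaches the level $g_-=\frac12(2\|DG\|-\bar\nu)_+^2$ against all replays, and no watermark exceeds it (Theorem 1).
- For an incrementally stable observer, we obtain logarithmic delay below a second level $g_+$. Neither feedthrough nor stable zero dynamics is needed. Under a further forgetting assumption, $g_+$ is sharp for the longest undetected stretch of a replay. We find the optimal growth constant of that stretch at all but countably many thresholds (Theorem 2).
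- For smooth systems with a relative degree and small thresholds, we give an explicit delay bound. It is optimal up to a constant factor when the observer has a linear incremental gain (Theorem 3).

Several ideas come from information theory and combinatorics. Our capacity is a variant of Shannon's zero-error capacity [11], used in control in [12], and of its directed version, the Sperner capacity [13]. Constant-composition arguments are standard in that theory. Sequences whose repeated blocks lie far apart are due to Beck [14].

**Notation.** We write $\|\cdot\|$ for the Euclidean and induced norms, and $a_+=\max\{a,0\}$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. A *watermark* is a measurable $\xi:[0,\infty)\to\mathbb R^m$ with $\|\xi(t)\|\le1$. A *word* of length $\ell$ is such a function on an interval of length $\ell$, by default $[0,\ell]$. The constant $M$ may change from line to line.

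## II. Preliminaries on Incremental Stability and Repeated Words

**Definition 1** ($\delta$ISS [16]). A system with state $z$ and input $v$ is incrementally input-to-state stable if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that
$$\|z_1(t)-z_2(t)\|\le\beta(\|z_1(0)-z_2(0)\|,t)+\alpha(\|v_1-v_2\|_\infty)$$
for all initial states and all bounded inputs.

The first lemma is Gronwall's inequality in integral form.

**Lemma 1.** *Let $\dot z_i=\mathcal F(z_i)+v_i$, $i=1,2$, evolve in a set on which $\mathcal F$ is $l$-Lipschitz. Then*
$$\|z_1(t)-z_2(t)\|\le e^{lt}\Big(\|z_1(0)-z_2(0)\|+\sup_{t'\le t}\Big\|\int_0^{t'}(v_1-v_2)\Big\|\Big).$$

The next lemma says that any large family of words contains two similar ones.

**Lemma 2.** *Fix a matrix $E$ with $m$ columns, a bounded set $\mathcal B\subset\mathbb R^n$ and $\eta\in(0,1)$. There is $M$ with the following property. For every integer $J\ge2$, any $N\ge J^{MJ}$ words $\xi_i$ of length $J\eta$ and points $z_i\in\mathcal B$ include a pair $i<j$ with*
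$$\|z_i-z_j\|\le\eta,\qquad \sup_t\Big\|\int_0^t(\xi_j-\xi_i)\Big\|\le3\eta,$$
$$\int_I\|E(\xi_j-\xi_i)\|^2\le(2+\eta)\|E\|^2(|I|+2\eta)\quad\text{for all intervals }I\subset[0,J\eta].$$
*If $E=0$, then $N\ge e^{MJ}$ suffices.*

In the other direction, we use a $Q$-letter form of Beck's theorem [14].

**Lemma 3.** *Let $Q$ be an integer and $1<\gamma<Q$. There are an integer $n_0$ and a sequence $(\pi_i)_{i\ge0}$ over $Q$ letters with the following property. For every $q\ge1$, any $n_q:=n_0+\lceil\log_\gamma q\rceil$ consecutive indices $i\ge q$ include one with $\pi_i\ne\pi_{i-q}$.*

Lemmas 2 and 3 are proved in Appendix A.

## III. Problem Formulation

### A. System Description

As in [1], the plant, observer and controller are
$$\dot x=f(x)+Bu+\omega,\qquad y=Cx+Du+\nu,\tag{1}$$
$$\dot{\hat x}=f(\hat x)+Bu+L\tilde y,\qquad \tilde y=y^r-C\hat x-Du,\qquad u=\kappa(\hat x)+G\xi.\tag{2}$$
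Here $x\in\mathbb R^n$, $f$ is continuously differentiable, $\kappa$ is Lipschitz and $\xi$ is a watermark. The noises are measurable, with $\|\omega\|_\infty\le\bar\omega$ and $\|\nu\|_\infty\le\bar\nu$, where $\bar\omega,\bar\nu>0$. The received signal $y^r$ equals $y$ in the absence of an attack. A *run* starts from a fixed state $(x_0,\hat x_0)$.

Put $\tilde x=x-\hat x$, $F(z)=f(z)+B\kappa(z)$ and $H(z)=Cz+D\kappa(z)$. With or without an attack, (2) reads
$$\dot{\hat x}=F(\hat x)+BG\xi+L\tilde y,\qquad y^r=H(\hat x)+DG\xi+\tilde y.\tag{3}$$
As is implicit in [1], the observer has global solutions for bounded $y^r$. Its state is then uniformly bounded when the initial states, inputs and elapsed times are [17, Prop. 5.1]. All inputs enter the observer and the closed loop additively, so Lemma 1 applies to both.

The standing assumptions are those of [1].

**Assumption 1.** Without an attack, $\|\tilde x(t)\|\le\beta(\|\tilde x(0)\|,t)+\alpha(\|(\omega,\nu)\|_\infty)$ for all initial states and watermarks, with $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$. The controlled plant
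$$\dot x=f(x)+B(\kappa(x-\tilde x)+v)+\omega\tag{4}$$
is $\delta$ISS with respect to $(\tilde x,v,\omega)$.

**Assumption 2.** Every attack-free run satisfies $\|\tilde x(t)\|\le\bar e$ for all $t\ge0$.

Let $\mathcal Z$ be the set of states $(x,\hat x)$ visited by attack-free runs, over all watermarks and noises. It is forward invariant. It is also bounded, by comparison with the solution $x\equiv0$ of (4) for the input $(0,0,-F(0))$. Hence attack-free outputs are bounded by a constant $\bar y$.

### B. Replay Attack and Detector

In the *replay* $(s,T)$, the adversary records $y$ on $[s,s+T)$. From the onset $t_a=s+T$, it sends
$$y^r(t)=y(t-T),\qquad t\in[t_a,t_a+T).$$
It may also alter the plant input during the replay, which has no effect on (2). This is the attack of [1], where time is measured from $s$. The defender knows neither $s\ge0$ nor $T>0$.

The detector raises an alarm when
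$$g(t):=\frac1\sigma\int_{t-\sigma}^t\|\tilde y\|^2>\vartheta,$$
with $\tilde y=0$ at negative times. Without an attack, $\tilde y=C\tilde x+\nu$, so
$$\|\tilde y\|^2\le g_n:=(\|C\|\bar e+\bar\nu)^2.$$
We always take $\vartheta\ge g_n$, which excludes false alarms.

**Definition 2.** The *blind time* $\Delta_\xi(T)$ is the supremum of the lengths of alarm-free subintervals of a replay, over all noises and all replays $(s,T')$ with $T'\le T$. The *detection delay* $\tau_\xi(T)$ is the same supremum over subintervals that start at the onset.

Thus $\tau_\xi(T)\le\Delta_\xi(T)\le T$.

Write $\Theta=\max\{t_a,t-\sigma\}$. The main result of [1, Thm. 1] assumes that the attacked observer has an incremental $\mathcal L_2^-$ gain $\gamma^->0$ from $\xi$ to $C\hat x+Du$. This gain bounds the energy of output differences from below by that of input differences, up to an initial-state term $\alpha^-$. The stated conclusion is
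$$g(t)\ge g_a(t):=\frac{\gamma^--\varepsilon}{\sigma}\int_\Theta^t\|\xi(t')-\xi(t'-T)\|^2dt'-\frac{\alpha^-(\|\hat x(\Theta)-\hat x(\Theta-T)\|)}{\sigma}-g_n.\tag{5}$$

**Remark 1.** Inequality (5) needs a correction, because its proof uses $\|a\|^2+\|b\|^2\ge\|a-b\|^2$. Take $f(x)=-x$, $B=L=0$, $\kappa=0$, $C=D=G=1$ and zero initial states. Let $\bar\omega=\bar\nu=0.1$ and $\bar e=0.2$, so that $\gamma^-=1$ and $g_n=0.09$. Choose $s=0$, $T>\sigma$, $\omega=0$ and $\nu=0.1$, and let $\xi$ switch from $-1$ to $1$ at time $T$. For $t\in[T+\sigma,2T)$ we get $g=3.61$, whereas $g_a=3.91-4\varepsilon$. With the triangle inequality, the argument of [1] gives
$$g(t)\ge\Big(\sqrt{(g_a(t)+g_n)_+}-\sqrt{g_n}\Big)_+^2.\tag{6}$$

We study two problems.

- P1) What is the largest lower bound on $g$ that one watermark can guarantee against all replays?
- P2) For thresholds above that level, can detection still be guaranteed, and how quickly?

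## IV. Watermark-Based Detection with Bounded Delay

This section answers P1). Define
$$d=\|DG\|,\qquad g_-=\tfrac12(2d-\bar\nu)_+^2,$$
$$\psi(t)=DG\big(\xi(t)-\xi(t-T)\big),\qquad \Phi(z)=(\|z\|-\bar\nu)_+^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix a finite horizon $\bar\tau\ge\sigma$. In the statements below, $t$ ranges over $[t_a,t_a+\min\{T,\bar\tau\})$.*

*(i) There is $M$ such that, for all watermarks, replays and noises,*
$$g(t)\ge\frac1\sigma\int_\Theta^t\Phi(\psi)-M\sup_{\Theta\le t'\le t}\Big\|\int_\Theta^{t'}\nabla\Phi(\psi)\Big\|.\tag{7}$$

*(ii) Let $v_0$ be a unit vector with $\|DGv_0\|=d$, and let $\varepsilon>0$. For all sufficiently large $\lambda$, the watermark $\xi(t)=\operatorname{sgn}(\sin\lambda t^2)\,v_0$ gives*
$$g(t)\ge g_-\frac{t-\Theta}{\sigma}-\varepsilon\tag{8}$$
*for all replays and all noises.*

*(iii) For every watermark and every $\varepsilon>0$, there are a replay with $T>\bar\tau$ and a noise such that, for all $t$ in the stated range,*
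$$g(t)\le g_-\frac{t-\Theta}{\sigma}+\varepsilon.$$

See Appendix B for the proof. Since $t-\Theta=\min\{t-t_a,\sigma\}$, parts (ii) and (iii) give the optimal uniform delay.

**Corollary 1.** *Let Assumptions 1 and 2 hold. If $g_n\le\vartheta<g_-$, then*
$$\inf_\xi\sup_T\tau_\xi(T)=\frac{\sigma\vartheta}{g_-}.$$
*If $\vartheta>g_-$, then $\tau_\xi$ is unbounded for every watermark.*

**Remark 2.** Let $d_0=\min_{\|v\|=1}\|DGv\|$. Testing the gain on short intervals with equal initial states shows that $\gamma^-\le d_0^2$. By Lemma 2 with $E=I$, every watermark has two windows whose mean square difference is at most $2+\varepsilon$. So the level that (6) certifies against all replays is at most
$$\big(\sqrt2\,d_0-\sqrt{g_n}\big)_+^2,\qquad\text{whereas}\qquad g_-=\big(\sqrt2\,d-\bar\nu/\sqrt2\big)_+^2.$$
The second number is strictly larger whenever it is positive. The largest singular value replaces the smallest, and the process noise, estimation error and initial state no longer affect the level. Since $\|\xi\|\le1$, the performance loss bound of [1, Thm. 2] applies unchanged to all watermarks in this paper.

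**Remark 3.** The frequency of the chirp in (ii) grows without bound. The watermarks of the next section are instead assembled from finitely many fixed words. All our converse results concern guarantees for every admissible noise. They do not restrict probabilistic guarantees.

## V. Watermark-Based Detection with Logarithmic Delay

We turn to P2), which covers every strictly proper plant.

**Assumption 3.** The observer (2) is $\delta$ISS with respect to $y^r$, with functions $\beta,\alpha$ that do not depend on the watermark.

For $\xi=0$, this is the condition under which [1, Prop. 3] shows that a watermark is needed. It makes Corollary 1 quantitative.

**Proposition 1.** *Let Assumptions 1–3 hold and $\vartheta>g_-$. There is $c>0$ such that every watermark satisfies $\tau_\xi(T)\ge c\ln T/\ln\ln T$ for large $T$. If $DG=0$, then $\tau_\xi(T)\ge c\ln T$ for large $T$.*

The proof is in Appendix B.

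### A. Separation and Capacity

Let $\hat{\mathcal X}$ be the set of observer states reachable from $\hat x_0$ with $\|y^r\|_\infty\le\bar y$, over all watermarks. It is forward invariant. Under Assumption 3 it is bounded, by comparison with an attack-free run.

Let $a,b$ be words of length $\ell\ge\sigma$. A *trial* of $(a,b)$ has two parts. First, the attack-free loop starts in $\mathcal Z$ with watermark $a$ and some noise. Then its output is fed to an observer that starts in $\hat{\mathcal X}$ and uses watermark $b$. The *score* is $\max_{\sigma\le t\le\ell}g(t)$ for this second observer. Define
$$S(a,b)=\inf\{\text{scores of trials of }(a,b)\},\qquad g_+=\sup_{\ell,a,b}S(a,b).$$
By invariance, each piece of length at least $\sigma$ of a replay, or of a trial, is itself a trial.

The lag $T$ is an arbitrary real number, so codes must tolerate misalignment. For a word $a$ on $[-\delta,\ell+\delta]$ and $|\theta|\le\delta$, let $a^\theta$ be the word $t\mapsto a(t+\theta)$ on $[0,\ell]$.

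**Definition 3.** Words $a_1,\dots,a_N$ on $[-\delta,\ell+\delta]$ form a *$\delta$-code* at level $\vartheta$ if $S(a_i^\theta,a_j^0)>\vartheta$ for all $i<j$ and $|\theta|\le\delta$. Its rate is $\ln N/(\ell+2\delta)$. Let $\mathcal C_\delta(\vartheta)$ be the supremum of these rates, and put $\mathcal C(\vartheta)=\inf_{\delta>0}\mathcal C_\delta(\vartheta)\in[0,\infty]$.

### B. Replay Attack Detection Performance

The converse in the next theorem uses one more assumption.

**Assumption 4.** There is $\beta\in\mathcal{KL}$ such that any two attack-free solutions $z_i=(x_i,\hat x_i)$ starting in $\mathcal Z$, with the same watermark and noise, satisfy $\|z_1(t)-z_2(t)\|\le\beta(\|z_1(0)-z_2(0)\|,t)$.

**Theorem 2.** *Let Assumptions 1–3 hold and $\vartheta\ge g_n$.*

*(i) If $\vartheta<g_+$, then $\mathcal C(\vartheta)>0$. For every $R\in(0,\mathcal C(\vartheta))$, some watermark satisfies*
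$$\tau_\xi(T)\le\Delta_\xi(T)\le R^{-1}\ln T+O(1)\qquad(T\to\infty).$$

*(ii) Let Assumption 4 also hold. Every watermark satisfies*
$$\liminf_{T\to\infty}\frac{\Delta_\xi(T)}{\ln T}\ge\frac1{\mathcal C(\vartheta')}\qquad\text{for all }\vartheta'\in(0,\vartheta).$$
*If $\vartheta>g_+$, then $\Delta_\xi(T)\ge T-O(1)$.*

*Consequently, under Assumptions 1–4 and for all but countably many $\vartheta\in[g_n,g_+)$,*
$$\inf_\xi\liminf_{T\to\infty}\frac{\Delta_\xi(T)}{\ln T}=\inf_\xi\limsup_{T\to\infty}\frac{\Delta_\xi(T)}{\ln T}=\frac1{\mathcal C(\vartheta)}.\tag{9}$$

See Appendix C for the proof. A lower gain requires *every* watermark difference to be visible at the output. Theorem 2 requires only *one* separated pair of words.

**Remark 4.** Assumption 4 holds for the designs of [1, Lemma 3] under a small-gain condition. There $\kappa(z)=-Kz$, and with $A_x=\partial f(x)$ the families $A_x-BK$ and $A_x-LC$ contract in constant metrics. Let $V_1$ and $V_2$ be the norms of $x_1-x_2$ and $\tilde x_1-\tilde x_2$ in these metrics. Put $\mu=\sup_{\|x-x'\|\le\bar e}\|A_x-A_{x'}\|$. The mean value formula gives
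$$\dot V_1\le-k_1V_1+k_2V_2,\qquad \dot V_2\le-k_3V_2+k_4\mu V_1,$$
where the $k_i>0$ depend only on the design. Assumption 4 follows if $k_2k_4\mu<k_1k_3$.

### C. Systems Without Feedthrough

Suppose that $DG=0$ and that $f$ and $\kappa$ are smooth. Put $H_0=H$ and $H_{j+1}=(\partial H_j)F$. We say that the system has *relative degree* $\rho\ge1$ if $(\partial H_j)BG\equiv0$ for $j\le\rho-2$ and there are unit vectors $v_1,v_2$ with
$$v_1^\top\partial H_{\rho-1}(z)BGv_2>0\qquad\text{for all }z.\tag{10}$$

**Theorem 3.** *Let the system have relative degree $\rho$, and let Assumptions 1 and 2 hold with $\bar\omega,\bar\nu,\bar e\le1$. There are $c_1,c_2,\vartheta_0>0$, independent of these three bounds, such that the following holds whenever $g_n\le\vartheta\le\vartheta_0$.*

*(i) If Assumption 3 holds, or if $f$ is globally Lipschitz, some watermark satisfies*
$$\tau_\xi(T)\le c_2\,\vartheta^{1/(2\rho)}\ln T\qquad\text{for large }T.$$

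*(ii) If Assumption 3 holds with a linear $\alpha$, every watermark satisfies*
$$\tau_\xi(T)\ge c_1\,\vartheta^{1/(2\rho)}\ln T\qquad\text{for large }T.$$

The proof, in Appendix D, uses neither Assumption 4 nor any property of the zero dynamics.

## VI. Special Case: Linear Systems

Let $f(x)=Ax$ and $\kappa(z)=-Kz$. Suppose that $A-BK$, $A-LC$ and $A_o=A-BK-L(C-DK)$ are Hurwitz and that Assumption 2 holds. Then Assumptions 1, 3 and 4 hold at every noise level. The frequency response of the attacked observer from $\xi$ to its predicted output is
$$W(\mathrm i\Omega)=(C-DK)(\mathrm i\Omega I-A_o)^{-1}(B-LD)G+DG.$$

**Corollary 2.** *In this setting, $g_+\ge\big(\sqrt2\,\|W\|_{H_\infty}-\sqrt{g_n}\big)_+^2$.*

*Proof.* Take $b(t)=-a(t)=\operatorname{Re}(ve^{\mathrm i\Omega t})$ with $\Omega\ne0$ and $v$ a complex unit vector. In a trial, the innovations of the two observers differ by the steady response of $W$ to $2b$, plus a uniformly decaying transient. That response is periodic with mean power $2\|W(\mathrm i\Omega)v\|^2$, so arbitrarily late windows carry at least this power. The recording observer has $\|\tilde y\|\le\sqrt{g_n}$. Apply the triangle inequality, let $\ell\to\infty$, and optimize over $v$ and $\Omega$. ∎

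The gain in [1] is at most $\inf_{\Omega,\|v\|=1}\|W(\mathrm i\Omega)v\|^2$. Allowing a logarithmic delay therefore replaces the smallest gain of $W$ by the largest.

## VII. Example

The single-link robot of [1, Sec. VIII] is
$$\dot x_1=x_2,\qquad \dot x_2=-2x_1-0.4905\cos x_1-3.5x_2+x_3,$$
$$\dot x_3=x_4,\qquad \dot x_4=\tfrac43x_1-\tfrac12x_3-\tfrac23x_4+u,$$
with $Cx=x_1$ and a linear $\kappa$. Consider any gains for which Assumptions 1 and 2 hold.

With unit feedthrough and the values $G=1.33$, $\bar\nu=0.05$ and $\sigma=2$ of [1], we have $g_-\approx3.406$. For $g_n\le\vartheta<g_-$, the optimal uniform delay is about $0.587\,\vartheta$ seconds.

With a pure position sensor, $D=0$ and (5) gives no information. Here $(\partial H_j)B=0$ for $j\le2$ and $(\partial H_3)B=1$, so $\rho=4$. Also, $f$ is globally Lipschitz. For small noise and threshold, Theorem 3(i) guarantees a delay of at most $c_2\vartheta^{1/8}\ln T$ for large $T$.

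## VIII. Conclusion

For the detector of [1], the explicit level $g_-$ separates bounded from unbounded detection delay. Under Assumptions 3 and 4, the level $g_+$ separates at most logarithmic from linear blind time.

Three questions remain. The thresholds $\vartheta=g_\pm$ are not decided. The exact constant in (9) is proved for the blind time, and for the first alarm it is only an upper bound. Finally, when $DG\ne0$ and $g_-<\vartheta<g_+$, we have not excluded $\mathcal C=\infty$. In that case our bounds on the order of growth differ by a factor $\ln\ln T$.

## Appendix

### A. Proofs of Lemmas 2 and 3

*Lemma 2.* Tile $\mathbb R^n$ and $\mathbb R^m$ by cubes of diameter $\eta$. Label $i$ by the cube containing $z_i$ and the cubes containing $\int_0^{k\eta}\xi_i$ for $k=1,\dots,J$. Successive integrals differ by at most $\eta$, so there are at most $e^{MJ}$ labels. Equal labels give the first two bounds. This settles the case $E=0$.

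Divide $[0,J\eta]$ into $J$ cells of length $\eta$. Call a cell *bad* for a pair if the mean of $\|E(\xi_i-\xi_j)\|^2$ on it exceeds $(2+\eta)\|E\|^2$. Fix an integer $k\ge1+2/\eta$. Any $k$ vectors of norm at most $\|E\|$ in a Hilbert space satisfy the Plotkin-type bound
$$\sum_{i<j}\|v_i-v_j\|^2\le k\sum_i\|v_i\|^2\le k^2\|E\|^2.$$
Hence no cell is bad for all pairs among $k$ words.

By Ramsey's theorem, every $J$-coloring of the edges of a complete graph on $J^{Jk}$ vertices has a monochromatic $k$-clique. So among $J^{Jk}$ equally labeled words, some pair has no bad cell. Otherwise we could color each pair by one of its bad cells. Summing over the cells that meet $I$ gives the third bound. ∎

*Lemma 3.* We use the counting method of [15]. Fix $\gamma_1\in(\gamma,Q)$. The series $\sum_q q^{-\log_\gamma\gamma_1}$ converges, so we can choose $n_0\ge1$ with $\sum_q\gamma_1^{1-n_q}\le Q-\gamma_1$.

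Call a finite string *good* if it contains no violation of the claim. Let $N_j$ count the good strings of length $j$, with $N_0=1$ and $N_j=0$ for $j<0$. Suppose a one-letter extension of a good string of length $j$ is not good. Then, for some $q$, its last $n_q$ letters repeat those $q$ places earlier. It is therefore determined by $q$ and its good prefix of length $j+1-n_q$.

If $N_{i+1}\ge\gamma_1N_i$ for all $i<j$, it follows that
$$N_{j+1}\ge QN_j-\sum_qN_{j+1-n_q}\ge\Big(Q-\sum_q\gamma_1^{1-n_q}\Big)N_j\ge\gamma_1N_j.$$
By induction, good strings of every length exist. König's lemma gives an infinite one. ∎

### B. Proofs of Theorem 1 and Proposition 1

During a replay, (1) and (2) give
$$\tilde y(t)=w(t)-\psi(t)+\nu(t-T),\qquad w(t):=C\tilde x(t-T)+H(\hat x(t-T))-H(\hat x(t)).\tag{B.1}$$
Put $c_\nu=\min\{1,\bar\nu/(2d)\}$, with $c_\nu=1$ if $d=0$. Then $g_-=2(1-c_\nu)^2d^2$.

*Part (i).* On the stated time range, all states and inputs in (B.1) are uniformly bounded, and hence so are the state derivatives. Thus $w$ is bounded and Lipschitz, with constants independent of the watermark, replay and noise.

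The function $\Phi$ is the squared distance to a ball, so it is convex and continuously differentiable. By (B.1),
$$\|\tilde y\|^2\ge\Phi(\psi-w)\ge\Phi(\psi)-\nabla\Phi(\psi)^\top w.$$
With $\Psi(t')=\int_\Theta^{t'}\nabla\Phi(\psi)$, integration by parts gives
$$\Big|\int_\Theta^t\nabla\Phi(\psi)^\top w\Big|=\Big|\Psi(t)^\top w(t)-\int_\Theta^t\Psi^\top\dot w\Big|\le M\sup_{[\Theta,t]}\|\Psi\|.$$
This proves (7).

*Part (ii).* Choose $T_0>0$ with $g_-T_0/\sigma\le\varepsilon$. For $T<T_0$ the right side of (8) is nonpositive, so assume $T\ge T_0$. Let $\chi(t)=\operatorname{sgn}\sin\lambda t^2$. Almost everywhere $\|\psi\|\in\{0,2d\}$, and
$$\Phi(\psi(t))=g_-\big(1-\chi(t)\chi(t-T)\big),\qquad \nabla\Phi(\psi)=2(1-c_\nu)\psi.$$
By (7), it suffices to show that the integrals of $\chi(t)$, $\chi(t-T)$ and their product over an interval $I$ tend to zero as $\lambda\to\infty$, uniformly over $|I|\le\sigma$ and $T\ge T_0$.

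For integers $(j,k)\ne(0,0)$,
$$\Big|\int_Ie^{\mathrm i\lambda(jt^2+k(t-T)^2)}dt\Big|\le\begin{cases}8(2\lambda|j+k|)^{-1/2},&j+k\ne0,\\(\lambda|k|T_0)^{-1},&j+k=0.\end{cases}$$
The first line is van der Corput's bound $|\int_Ie^{\mathrm i\phi}|\le8(\inf|\phi''|)^{-1/2}$ [18]. In the second line the phase is linear.

Hence the integral of any trigonometric polynomial along $(\lambda t^2,\lambda(t-T)^2)$ converges uniformly to $|I|$ times its mean on the torus. As in Weyl's criterion, approximation from above and below extends this to Riemann integrable functions on the torus. Our three functions are of this kind and have mean zero.

*Part (iii).* Let $x^0$ be the plant state of the run with no noise and no attack.

*Claim.* For every $\varepsilon_1>0$ there are $t_0,\eta_0>0$ such that each attack-free run with $\omega=0$ and $\sup_t\|\int_0^t\nu\|\le\eta_0$ satisfies
$$\|\tilde x(t)\|\le\varepsilon_1,\qquad\|\hat x(t)-x^0(t)\|\le\varepsilon_1\qquad(t\ge t_0).\tag{B.2}$$

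To prove this, compare the run on $[t-t',t]$ with the noise-free solution from the same state. Lemma 1 and Assumption 1 give
$$\|\tilde x(t)\|\le\varepsilon_2:=\beta(\bar e,t')+M(t')\eta_0\qquad(t\ge t').$$
This bound also holds for the noise-free run. The $\delta$ISS property of (4) then gives
$$\|x(t)-x^0(t)\|\le\beta(\operatorname{diam}\mathcal Z,t')+\alpha(2\varepsilon_2)\qquad(t\ge2t').$$
Choosing $t'$ large and then $\eta_0$ small proves the claim.

Take $\eta\in(0,1)$ with $3d\eta\le\eta_0$, and $J\ge2$ with $J\eta\ge\bar\tau$. Put $t_i=t_0+i(J\eta+\sigma)$. Apply Lemma 2 with $E=DG$ to the words $\xi(t_i+\cdot)$ and the points $x^0(t_i)$. For the resulting pair, set $s=t_i$ and $T=t_j-t_i$.

Choose $\omega=0$ and
$$\nu(t-T)=c_\nu\psi(t)\qquad\text{for }t\in[t_a,t_a+J\eta],$$
with $\nu=0$ at all other times. Then $\|\nu\|\le2c_\nu d\le\bar\nu$ and $\sup_t\|\int_0^t\nu\|\le3d\eta$. So (B.2) holds up to the onset. In particular, $\|\tilde y\|\le\|C\|\varepsilon_1$ on $(t_a-\sigma,t_a)$.

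After the onset, $\hat x(t)$ and $\hat x(t-T)$ solve the observer equation with the same received signal. Their initial states differ by at most $2\varepsilon_1+\eta$, and the primitives of their watermarks by at most $3\eta$. Lemma 1 gives
$$\|\hat x(t)-\hat x(t-T)\|\le M(\bar\tau)(\varepsilon_1+\eta)\qquad\text{on }[t_a,t_a+\bar\tau].\tag{B.3}$$
A bound of the same form holds for $w$. Since $\tilde y=w-(1-c_\nu)\psi$, the third bound of Lemma 2 yields
$$\sqrt{g(t)}\le M(\bar\tau)(\varepsilon_1+\eta)+\Big(g_-\big(1+\tfrac\eta2\big)\frac{t-\Theta+2\eta}{\sigma}\Big)^{1/2}.\tag{B.4}$$
Taking $\varepsilon_1$ and $\eta$ small proves (iii). ∎

*Proposition 1.* Use the same attack. For $t\in[t_a+\bar\tau,t_a+J\eta]$, consider the observer solution that starts from $\hat x(t-\bar\tau)$ at time $t-\bar\tau$ and uses the recorded watermark. At time $t$ it is within $M(\bar\tau)\eta$ of $\hat x(t)$, by Lemma 1. It is within $\beta(\operatorname{diam}\hat{\mathcal X},\bar\tau)$ of $\hat x(t-T)$, by Assumption 3.

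Hence (B.4) holds on all of $[t_a,t_a+J\eta]$ after adding $l_H\beta(\operatorname{diam}\hat{\mathcal X},\bar\tau)$, where $l_H$ is a Lipschitz constant of $H$. Choose $\bar\tau$ large, then $\varepsilon_1$ and $\eta$ small, all independently of $J$. Since $\vartheta>g_-$, no alarm occurs on this interval.

The lag used is at most $J^{MJ}(J\eta+\sigma)$, or $e^{MJ}(J\eta+\sigma)$ if $DG=0$. Take the largest $J$ for which this is at most $T$. ∎

### C. Proof of Theorem 2

**Step 1: a pair that tolerates small shifts.** Since $\vartheta<g_+$, some words $a,b$ of length $\ell_0$ have $S(a,b)>\vartheta$. Replace $a$ by $a'$ in a trial, keeping the initial states and the noise. By Lemma 1, the innovation changes in $L^2$ by at most $M\|a-a'\|_{L^2}$.

Translation is continuous in $L^2$, and words are bounded. So there are an integer $r\ge1$ and $h=\ell_0/r$ with the following property:

(∗) $S(a',b)>\vartheta$ whenever, for some $|\theta|\le h$, the word $a'$ agrees with $a(\cdot+\theta)$ where both are defined.

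**Step 2: the capacity is positive.** Divide $\mathbb R$ into slots of length $2\ell_0$. Form a random signal by placing, independently in each slot, either $a$ or $b$ at one of the offsets $0,h,\dots,rh$. All $2r+2$ choices are equally likely, and the signal is zero elsewhere.

Put $p_0=(2r+2)^{-2}$, $\ell=2J\ell_0$ and $N=\lfloor e^{p_0J/3}\rfloor$. Draw $N$ independent signals $a_i$.

Fix $i<j$ and an integer $q=2rq_1+q_0$ with $|q_0|\le r$. Consider the event that slot $k$ of $a_j$ holds $b$ at offset $(-q_0)_+h$, and slot $k+q_1$ of $a_i$ holds $a$ at offset $(q_0)_+h$. For $k=0,\dots,J-1$, these events are independent and have probability $p_0$. If one occurs, (∗) gives $S(a_i^\theta,a_j^0)>\vartheta$ for $|\theta-qh|\le h$.

So the signals fail to form a $\delta$-code with probability at most $N^2(2\delta/h+3)e^{-p_0J}$. This tends to zero as $J\to\infty$. Therefore $\mathcal C_\delta(\vartheta)\ge p_0/(6\ell_0)$ for every $\delta$.

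**Step 3: synchronization markers.** Let $k$ be large and $P=k(k+1)$. Work on the cyclic grid $\mathbb Z_P$ with time unit $h$, so that $a$ and $b$ each occupy $r$ units. We place $O(k)$ nonoverlapping copies of $a$ and $b$ with the following property. Every residue at distance at least $r$ from $0$ is the position of a copy of $b$ minus that of a copy of $a$.

Start with $a$ at the multiples of $k$ and $b$ at the multiples of $k+1$, as on a vernier scale. By the Chinese remainder theorem, each residue occurs exactly once as such a difference. Hence at most $2r-1$ copies of $b$ overlap a copy of $a$. Deleting them loses at most $2r(k+1)$ residues.

Restore each lost residue at distance at least $r$ from $0$ by adding a new pair with that difference. At every stage there are $O(k)$ markers, and each rules out at most $4r$ positions for the new pair. Since $P>k^2$, a free position exists for large $k$.

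Repeat this pattern with period $Ph$. We call $[iPh,(i+1)Ph)$ frame $i$.

**Step 4: the watermark.** Put $\delta=\ell_0$. Choose a $\delta$-code $a_1,\dots,a_N$ of rate greater than $R$, with word length $\Lambda=\ell+2\delta$. The gaps between the markers of a frame hold $J$ slots of length $\Lambda$, where $J\Lambda=Ph-O(k)$. We use the same slots in every frame.

Among the vectors in $\{1,\dots,N\}^J$, some $Q\ge N^J/(JN)$ have the same coordinate sum. Of two distinct such vectors, each exceeds the other in some coordinate. Fix $k$ so large that $\ln Q>RPh$.

Apply Lemma 3 with these $Q$ vectors as letters and $\gamma=e^{RPh}$. Fill the slots of frame $i$ with the codewords indexed by $\pi_i$. Together with the markers, and zero elsewhere, this defines $\xi$.

Consider a replay of lag $T$. If $T\le\delta$, it lasts at most $\delta$. Otherwise there are two cases.

- *The lag is more than $\delta$ from every multiple of $Ph$.* The integer nearest to $T/h$ is then at distance at least $r$ from $0$ modulo $P$. Every subinterval of the replay of length $2Ph$ contains a marker $b$ that is compared with a marker $a$ shifted by at most $h$. By (∗), an alarm occurs.
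- *The lag is $T=qPh+\theta$ with $q\ge1$ and $|\theta|\le\delta$.* Every subinterval of the replay of length $(n_q+1)Ph$ contains $n_q$ complete frames, all of index at least $q$. One of them has $\pi_i\ne\pi_{i-q}$. In some slot, a current word $a_{j}^0$ is therefore compared with a recorded word $a_{j'}^{-\theta}$, where $j'<j$. By Definition 3, an alarm occurs.

In the second case, $(n_q+1)Ph\le R^{-1}\ln T+O(1)$. This proves (i).

**Step 5: realizing a trial.** Let Assumption 4 hold and $0<\vartheta'<\vartheta''<\vartheta$. Suppose $\xi$ contains a word $a$ on $[s,s+\ell]$ and a word $b$ on $[s+T',s+T'+\ell]$, where $T'\ge\ell$ and $S(a,b)\le\vartheta'$. Pick a trial of $(a,b)$ with score at most $\vartheta''$. Apply its noise on $[s,s+\ell]$, and launch the replay $(s,T')$.

By Assumption 4, the difference between the recorded output and the trial output decays uniformly with the elapsed time $t$. Apply Assumption 3 on $[t/2,t]$. Since $\hat{\mathcal X}$ is bounded, the differences between the observer states, and between their innovations, also decay uniformly.

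So there is $\tau_1\ge\sigma$, independent of $\xi,s,T'$ and $\ell$, such that the innovations differ by at most $\sqrt\vartheta-\sqrt{\vartheta''}$ after elapsed time $\tau_1-\sigma$. The replay thus has no alarm on $[t_a+\tau_1,t_a+\ell)$, and
$$\Delta_\xi(T')\ge\ell-\tau_1.\tag{C.1}$$

**Step 6: the converse.** If $\vartheta>g_+$, take $\vartheta'\in(g_+,\vartheta)$ and $\ell=T'=T$. Then (C.1) gives $\Delta_\xi(T)\ge T-\tau_1$.

In general, fix $\delta>0$, and put $\ell=\Delta_\xi(T)+\tau_1+1$ and $\Lambda=\ell+2\delta$. Cut $\lfloor T/\Lambda\rfloor$ consecutive words $a_i$ of length $\Lambda$ from $\xi|_{[0,T]}$. For $i<j$ and $|\theta|\le\delta$, the words $a_i^\theta$ and $a_j^0$ occur at the lag $(j-i)\Lambda-\theta\in[\ell,T]$.

By (C.1) and the choice of $\ell$, we must have $S(a_i^\theta,a_j^0)>\vartheta'$. So these words form a $\delta$-code at level $\vartheta'$, and
$$T\le\Lambda\big(1+e^{\mathcal C_\delta(\vartheta')\Lambda}\big).$$
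Since $\Lambda=\Delta_\xi(T)+O(1)$ and $\delta$ is arbitrary, (ii) follows.

Finally, $\mathcal C$ is nonincreasing, so it is left-continuous outside a countable set. At its points of left continuity, (i) and (ii) give (9). ∎

### D. Proof of Theorem 3

We take $\vartheta_0\le1$. Because $\bar\omega,\bar\nu,\bar e\le1$, all state bounds and constants $M$ below can be chosen independently of these numbers and of $\vartheta$.

*Part (i) under Assumption 3.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi=0$. For a cell $I=[kh,(k+1)h]$ with $h\le1$, put $\varphi_I(t)=\varphi(t/h-k)$.

Along (3),
$$\frac{d}{dt}H_j(\hat x)=H_{j+1}(\hat x)+\partial H_j(\hat x)(BG\xi+L\tilde y).$$
For $\hat x$ in a fixed ball, $\rho$ integrations by parts give
$$(-1)^\rho\int_I\varphi_I^{(\rho)}y^r=\int_I\varphi_I\,\partial H_{\rho-1}(\hat x)BG\xi+O\Big(h^2+h^{-\rho}\int_I\|\tilde y\|\Big).\tag{D.1}$$
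The term $\int_I\varphi_IH_\rho(\hat x)$ is included in the error. Indeed, $\varphi_I$ has mean zero, and $\hat x$ varies on $I$ by $O(h+\int_I\|\tilde y\|)$.

Call a cell of a trial *revealing* if the recorded watermark is zero on it and the current one is $\varphi_Iv_2$. Both observers of the trial satisfy (D.1) with the same left side. The recording observer has $\|\tilde y\|\le\sqrt{g_n}\le\sqrt\vartheta$. Subtract the two identities and use (10). On a revealing cell, the second observer then satisfies
$$h\le M\Big(h^2+h^{1-\rho}\sqrt\vartheta+h^{-\rho}\int_I\|\tilde y\|\Big).$$
So there are $c_0,h_0>0$ with
$$h^{-1}\int_I\|\tilde y\|\ge c_0h^\rho-\sqrt\vartheta\qquad(h\le h_0).$$

If $\vartheta_0$ is small, we can choose $h=2^{-j}\sigma\le h_0$, with $j\ge1$, such that
$$7\sqrt\vartheta\le c_0h^\rho<7\cdot2^\rho\sqrt\vartheta.$$
The mean of $\|\tilde y\|^2$ on a revealing cell is then at least $36\vartheta$. Let $\ell$ be a multiple of $\sigma$, with $J=\ell/h$ cells. If at least $J/32$ cells are revealing, the score is at least $36\vartheta/32>\vartheta$.

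Draw $N=\lfloor e^{J/1024}\rfloor$ independent signals $a_i$. On each cell, independently, a signal equals $0$ or $\varphi_Iv_2$ with probability $1/2$. Fix $i<j$ and an integer $q$. Suppose $a_j$ carries a pulse on cell $k$, and $a_i$ vanishes on cells $k+q$ and $k+q+1$. Then cell $k$ is revealing for $(a_i^\theta,a_j^0)$ for every $\theta\in[qh,(q+1)h]$.

For the $J/2$ even values of $k$, these events are independent and have probability $1/8$. By Hoeffding's inequality, fewer than $J/32$ of them occur with probability at most $e^{-J/256}$. Since $N^2(2\delta/h+3)e^{-J/256}\to0$ for every $\delta$, we obtain
$$\mathcal C(\vartheta)\ge\frac1{1024\,h}.$$
In particular, $\vartheta<g_+$. As $h\le M\vartheta^{1/(2\rho)}$, Theorem 2(i) gives the claim.

*Part (i) for globally Lipschitz $f$.* Suppose a solution of (3) has $\int_I\|\tilde y\|^2\le2\sigma$ on all intervals of length at most $\sigma$. Then $\zeta(t)=\int_0^te^{-(t-t')}L\tilde y(t')\,dt'$ is bounded by a fixed constant. The function $z=\hat x-\zeta$ solves
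$$\dot z=F(z)+BG\xi+\big[F(z+\zeta)-F(z)+\zeta\big].$$
This is (4) with $\tilde x=0$ and a bounded disturbance. So $\hat x$ is bounded in terms of its initial norm alone.

It follows that, in every run, $\hat x$ stays in a fixed ball until the first alarm. Use this ball as $\hat{\mathcal X}$ in the definition of a trial. By the same estimate, trials with score at most $2$ stay in a fixed larger ball. The preceding construction therefore gives codes of the same rate, with all scores at least $\min\{2,36\vartheta/32\}>\vartheta$.

Steps 1, 3 and 4 of Appendix C use only these codes, Lemma 1, and the fact that pieces of a replay are trials. That fact remains true until the first alarm, which gives the bound on $\tau_\xi$.

*Part (ii).* Let $\dot z=F(z)+BG\xi$ with $z(0)=x_0$. By Assumption 1, $z$ is bounded, and the run without noise or attack has $\tilde x\to0$ and $x-z\to0$. Given $\varepsilon\in(0,1]$, that run eventually satisfies $\|\tilde y\|\le\varepsilon$ and $\|y-H(z)\|\le\varepsilon/2$.

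By the relative degree condition, the derivatives of $H(z(t))$ of orders $0,\dots,\rho-1$ are bounded and Lipschitz, uniformly in $\xi$. By the Kolmogorov–Tikhomirov theorem [19], such functions on $[0,1]$ are covered by at most $\exp(M\varepsilon^{-1/\rho})$ sets of diameter $\varepsilon$ in the supremum norm.

Let $\ell\ge1$ be an integer. Among more than $\exp(M\varepsilon^{-1/\rho}\ell)$ consecutive, sufficiently late windows of length $\ell$, two therefore have outputs $y$ that differ by at most $2\varepsilon$. Replay the first at the start of the second.

The attacked and unattacked observers agree at the onset, and their inputs differ by at most $2\varepsilon$. Since $\alpha$ in Assumption 3 is linear, $\|\tilde y\|\le M_1\varepsilon$ throughout the window, for a constant $M_1\ge1$. With $\varepsilon=\sqrt\vartheta/M_1$, no alarm occurs. Hence
$$\tau_\xi(T)\ge\ell\qquad\text{whenever}\qquad T\ge\ell\exp\big(M\vartheta^{-1/(2\rho)}\ell\big),$$
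which proves (ii). ∎
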